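\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref,url}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Explicit compressed sensing matrices]{Explicit compressed sensing matrices\\ with $k(\log N)^{O(1)}$ rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For all $k\le N$ we construct an explicit $n\times N$ matrix, with
$n\le k(\log N)^{7+o(1)}$, for which $\ell_1$-minimization recovers every
$k$-sparse vector. Other vectors are recovered with the Euclidean error bound
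that the Restricted Isometry Property would give, except that measurement noise
is amplified by a factor $O(\log N)$. This makes Kashin's theorem on the widths
of the octahedron explicit, up to a power of $\log N$, in every codimension.
We do not claim that the matrices satisfy the upper RIP inequality.
For exact measurements and error measured in $\ell_1$, we show that
$O(k\log^{C}(2N/k))$ rows suffice, with $C$ an absolute constant.
\end{abstract}

\maketitle

%
\section{Introduction}
%

Let $1\le k\le N$ and $N\ge2$. All logarithms are to base 2. Call $x\in\RR^N$
\emph{$k$-sparse} if its support has at most $k$ elements, and write
$\sigma_k(x)$ for the $\ell_1$-distance from $x$ to the set of $k$-sparse vectors.
The Restricted Isometry Property (RIP) of order $k$ asks of an $n\times N$
matrix $\Phi$ that
\begin{equation}\label{RIP}
(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2
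\qquad(x\ k\text{-sparse}).
\end{equation}
Its importance comes from a theorem of Cand\`es, Romberg and Tao \cite{CRT}.
Given $y$ with $\|\Phi x-y\|_2\le\eta$, let $x^\#$ be any solution of the convex program
\begin{equation}\label{BP}
\text{minimize }\|z\|_1\quad\text{subject to}\quad\|\Phi z-y\|_2\le\eta .
\end{equation}
If $\Phi$ has RIP of order $4k$ with $\delta$ small enough, then for every $x\in\RR^N$,
\begin{equation}\label{l2l1}
\|x-x^\#\|_2=O\big(k^{-1/2}\sigma_k(x)+\eta\big).
\end{equation}
Only one consequence of RIP is needed for this, namely the inequality
\begin{equation}\label{width}
\|x\|_2\le k^{-1/2}\|x\|_1+\tau\|\Phi x\|_2\qquad(x\in\RR^N)
\end{equation}
with $\tau=O(1)$ and with $k$ changed by a constant factor. Conversely,
\eqref{l2l1} forces \eqref{width}, up to a constant, on the kernel of $\Phi$.
See \cite{KT,CDD,FR}. Random matrices give the following.

\bigskip

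\textit{Theorem A.} (Kashin \cite{Ka}, Garnaev and Gluskin \cite{GG}).
There is an $n\times N$ matrix $\Phi$ with $n=O(k\log(2N/k))$ such that
$\|x\|_2\le k^{-1/2}\|x\|_1$ whenever $\Phi x=0$. For $k\ge2$ the order of $n$ is best possible.

\bigskip

DeVore \cite{D} and Tao \cite{Tao} asked for \emph{explicit} matrices that perform
comparably. By explicit we mean computable by a deterministic algorithm in time
$N^{O(1)}$. Matrices of small coherence, such as those in \cite{D}, need about
$k^2$ rows. Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{BDFKK} obtained
RIP with $n=O(k^{2-\eps})$ for $N$ close to $k^2$, and Ford, Kutzarova and Shakan
\cite{FKS} raised $\eps$ to $3.26\cdot10^{-7}$. K\"ummerle and Mixon \cite{KM} recently
reached $n=k^{3/2+o(1)}$, with $N/n$ tending slowly to infinity. Working directly
with the kernel, Guruswami, Lee and Razborov \cite{GLR} obtained the conclusion of
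Theorem A with $n=o(N)$ and $k=N/(\log N)^{O(\log\log\log N)}$.

More was known when the error is measured in $\ell_1$. Berinde, Gilbert, Indyk,
Karloff and Strauss \cite{BGIKS} showed that lossless expanders then suffice. For
general $k$, the explicit expanders of \cite{CRVW,TUZ,GUV} lead to
$k\exp((\log\log N)^{O(1)})$ or $k^{1+\eps}(\log N)^{O_\eps(1)}$ rows; see also \cite{In2}.
To our knowledge, no explicit matrix with $k(\log N)^{O(1)}$ rows was known for,
say, $k=\sqrt N$, even if \eqref{BP} is only required to recover $k$-sparse vectors from
exact data. We construct such matrices for all $k$ and $N$.

\begin{thm}\label{thm1}
For all integers $k\ge1$ and $N\ge2$ there is an explicit $n\times N$ matrix $\Phi$, with
\[
n=O_\eps\big(k(\log N)^{7+\eps}\big)\quad\text{for every }\eps>0,
\]
whose columns have Euclidean norm at most $1$ and which satisfies \eqref{width}
with $\tau=O(\log N)$. The nonzero entries of any column can be listed in time
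$k^{1/2}(\log 2N)^{O(1)}$.
\end{thm}

\begin{cor}\label{cor1}
Let $\Phi$ be given by Theorem \ref{thm1} with $16k$ in place of $k$. For every
$x\in\RR^N$ and every $y$ with $\|\Phi x-y\|_2\le\eta$, each solution of \eqref{BP} satisfies
\[
\|x-x^\#\|_2\le k^{-1/2}\sigma_k(x)+O(\eta\log N).
\]
\end{cor}

\begin{cor}\label{cor2}
For all $1\le n<N$ there is an explicit subspace of $\RR^N$ of codimension at most $n$
on which $\|x\|_2=O_\eps\big(n^{-1/2}(\log N)^{7/2+\eps}\|x\|_1\big)$ for every $\eps>0$.
\end{cor}

Theorem \ref{thm1} does not solve the problem of explicit RIP matrices as posed in
\cite{Tao}. Applied with $4k$, it gives $\|\Phi x\|_2\ge\|x\|_2/(2\tau)$ for $k$-sparse $x$,
but we prove no comparable upper bound. Both inequalities do hold if the Euclidean
norm on the measurements is replaced by another norm, which can be computed by convex
programming.

\begin{cor}\label{cor3}
Let $0<\delta<1$, and let $\Phi$ be given by Theorem \ref{thm1} with
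$\lceil4k/\delta^2\rceil$ in place of $k$. On the range of $\Phi$ define the norm
$\|y\|_*=\min_{\Phi z=y}\max(\|z\|_2,k^{-1/2}\|z\|_1)$. Then
$(1-\delta)\|x\|_2\le\|\Phi x\|_*\le\|x\|_2$ for all $k$-sparse $x$.
\end{cor}

We prove three further results, all for exact measurements. The first replaces
$\log N$ by $\log(2N/k)$, as in Theorem A, when the error is measured in $\ell_1$.

\begin{thm}\label{thm2}
There is an absolute constant $C$ such that for all $1\le k\le N$ there is an explicit
$0,1$-matrix with $N$ columns and $O(k\log^C(2N/k))$ rows for which \eqref{BP}, with
$\eta=0$, gives $\|x-x^\#\|_1\le4\sigma_k(x)$ for all $x\in\RR^N$.
\end{thm}

The second replaces \eqref{BP} by an algorithm whose running time is polylogarithmic
in $N$. For comparison, the random matrices of Gilbert, Strauss, Tropp and Vershynin
\cite{GSTV} give a Euclidean error bound of this kind in time $k^2(\log N)^{O(1)}$.

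\begin{thm}\label{thm3}
Let $p\in\{1,2\}$ and $1\le k\le N$. There are an explicit $0,1$-matrix $\Psi$, with $N$
columns and $k(\log2N)^{O(1)}$ rows, and a deterministic algorithm with the following
property. Given $\Psi x$, a positive number $R\ge\|x\|_1$ and an integer $T\ge1$, it uses
$Tk^{2-1/p}(\log2N)^{O(1)}$ operations on real numbers and returns a $4k$-sparse vector
$\hat x$ with
\[
\|x-\hat x\|_p\le26\,k^{1/p-1}\big(\sigma_k(x)+2^{-T}R\big).
\]
\end{thm}

The third takes the rows from the Walsh--Hadamard matrix, at the price of a
factor larger than any power of $\log N$. Cheraghchi and Indyk \cite{CI} used
$k^{1+\eps}(\log N)^{O_\eps(1)}$ such rows for an $\ell_1$ error bound.

\begin{thm}\label{thm4}
Let $N=2^\nu$ and $1\le k\le N$. There is an explicit set $\Omega\subseteq\FF_2^\nu$ with
$|\Omega|\le k\exp(O(\log^3(2\nu)))$ such that $\|x\|_2\le k^{-1/2}\|x\|_1$ for every
$x:\FF_2^\nu\to\RR$ whose Fourier transform vanishes on $\Omega$.
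\end{thm}

Our matrices distribute the coordinates into overlapping buckets, once for each dyadic
scale, and apply a matrix of small coherence inside each bucket. Designs of this
general shape appear in \cite{GSTV}, with random buckets, and in \cite{GLR,In2}, with buckets
given by expanders or extractors. The observation that we believe to be new is that the
buckets need only form a \emph{disperser}. That is, any $K$ coordinates should meet half of
the buckets, however unevenly. Dispersers with polylogarithmic losses were
constructed by Ta-Shma, Umans and Zuckerman \cite{TUZ}, following Ta-Shma \cite{TS}, and
Indyk \cite{In1} used them to build selectors. We repeat their construction with
later ingredients in order to get a definite exponent.

The only substantial outside input to Theorem \ref{thm1} concerns extractors. A map
$E:\{0,1\}^\nu\times\{0,1\}^d\to\{0,1\}^m$ is a \emph{$\kappa$-extractor} if
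$E(u,\omega)$ is within $1/8$ of uniform, in total variation distance, whenever $u$ is
uniform on a set of at least $2^\kappa$ elements and $\omega$ is uniform and independent
of $u$.

\begin{prop}\label{ext}
There is a positive integer $c_0$ such that, for all integers $1\le\kappa\le\nu$,
there are $\kappa$-extractors computable in time $(2\nu)^{O(1)}$ with each of the following
sets of parameters:
\begin{itemize}
\item[(a)] $d\le\log\nu+c_0\log^2(2\kappa)$ and $m\ge\kappa+d-c_0$;
\item[(b)] $d\le c_0\log(2\nu)$ and $m\ge\kappa/2$.
\end{itemize}
\end{prop}

Both parts are due to Guruswami, Umans and Vadhan \cite[\S5]{GUV}. Part (b) is their
main extractor theorem, and we use it only for Theorem \ref{thm2}. Part (a) is their
version that extracts all of the entropy. The value of $c_0$ affects only the implied
constants in Theorem \ref{thm1}.

%
\section{Construction of the matrix}\label{sec:construction}
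%

By rounding $N$ up and later deleting columns, we may assume that $N=2^\nu$. We index
the columns by words $u\in\{0,1\}^\nu$. We may also assume $k<N$, since otherwise the
identity matrix will do.

Suppose that to each $u$ we assign a set $\Gamma(u)$ of at most $D$ elements of a fixed
set of $M$ \emph{buckets}. Write $\Gamma(S)=\bigcup_{u\in S}\Gamma(u)$ and
$B_v=\{u:v\in\Gamma(u)\}$. For an integer $1\le K\le N$, call $\Gamma$ a
\emph{$K$-disperser} if
\[
|S|\ge K\quad\Longrightarrow\quad|\Gamma(S)|\ge M/2 .
\]
Taking $|S|=K$ shows that every $K$-disperser satisfies
\begin{equation}\label{Mupper}
M\le2KD.
\end{equation}

\subsection*{The buckets}
Let $K=2^j$ with $0\le j\le\nu$, and put
\[
\ell=\lceil\log\nu+c_0\log^2(2\nu)\rceil+c_0 .
\]
All extractors in this section come from Proposition \ref{ext}(a).
If $j=0$, let $\Gamma_K$ send every $u$ to a single bucket, so that $D=M=1$.
If $1\le j\le\ell+1$, take a $j$-extractor $E$ and let
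$\Gamma_K(u)=\{E(u,\omega):\omega\in\{0,1\}^d\}$, so that $D=2^d$ and $M=2^m\ge2^{-c_0}KD$.

Now let $j\ge\ell+2$. Take a $(j-\ell-1)$-extractor $F$ with parameters $d_1,m_1$ and an
$\ell$-extractor $G$ with parameters $d_2,m_2$. Since $m_2\ge\ell-c_0\ge d_1$, we may write
$G=(G_1,G_2)$, where $G_1$ consists of the first $d_1$ bits. For a word $\pi$ of length less
than $\nu$, let $\bar\pi=\pi10\cdots0\in\{0,1\}^\nu$. The map $\pi\mapsto\bar\pi$ is injective.
Define
\begin{equation}\label{Gamma}
\Gamma_K(u)=\Big\{\big(F(\bar\pi,G_1(u,\omega)),\,G_2(u,\omega)\big)\Big\},
\end{equation}
where $\pi$ runs over the $\nu$ prefixes of $u$ of length less than $\nu$, and $\omega$ runs over
$\{0,1\}^{d_2}$. Here $D=\nu2^{d_2}$ and $M=2^{m_1+m_2-d_1}\ge2^{j+d_2-2c_0-1}$.

Since $\ell=O(\log^2(2\nu))$, in all three cases we have
\begin{equation}\label{params}
D\le\nu^2\,2^{c_0\log^2(2\ell+2)}=O_\eps(\nu^{2+\eps}),\qquad \frac{KD}{M}=O(\nu).
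\end{equation}
Lemma \ref{disp} below shows that $\Gamma_K$ is a $K$-disperser.

\subsection*{Inside a bucket}
We use the polynomial matrices of \cite{D}. Given any $\Gamma$, suppose that for each $v$ the
elements of $B_v$ carry distinct labels in $\{0,1\}^\lambda$. Except in Section \ref{sec:ratio},
the label of $u$ is $u$ itself and $\lambda=\nu$. For a prime $q$, let $f_{v,u}\in\FF_q[X]$ be the
polynomial of degree less than $\lambda$ whose coefficients are the bits of the label of
$u$ in $B_v$. Let $A(\Gamma,q)$ be the $0,1$-matrix with $Mq^2$ rows defined by
\begin{equation}\label{Adef}
(A(\Gamma,q)x)(v,a,b)=\sum_{u\in B_v,\ f_{v,u}(a)=b}x(u)\qquad(a,b\in\FF_q).
\end{equation}
Each of its columns contains at most $Dq$ ones.

\subsection*{The matrix}
Let $K$ run over the powers of $2$ in $[1,k]$, and let $L\le\nu$ be their number. For each $K$,
with $D$ and $M$ the parameters of $\Gamma_K$, put
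\begin{equation}\label{theta}
\theta_K=\frac1{2\sqrt{LkK}},\qquad
q_K=\text{the least prime}\ \ge\frac{2\nu D}{M\theta_K}.
\end{equation}
Let $\Phi$ be formed by stacking the $L$ matrices
\[
\Phi_K=(LDq_K)^{-1/2}A(\Gamma_K,q_K).
\]
The columns of $\Phi$ have norm at most 1. By \eqref{Mupper} we have $2\nu D/(M\theta_K)\ge1$,
so Bertrand's postulate gives $q_K\le8\nu D\sqrt{LkK}/M$. By \eqref{params}, the number of
rows of $\Phi_K$ is
\[
Mq_K^2\le64\,\nu^2Lk\cdot D\cdot\frac{KD}M=O_\eps(kL\nu^{5+\eps}).
\]
Thus $n=O_\eps(kL^2\nu^{5+\eps})=O_\eps(k\nu^{7+\eps})$. Also $q_K=O(k^{1/2}\nu^3)$, so the
primes can be found by a sieve, and a column listed, in time $k^{1/2}(2\nu)^{O(1)}$.
It remains to prove \eqref{width}.

%
\section{Main tools}\label{sec:tools}
%

The first lemma is the argument of \cite{TS,TUZ}. It finds many prefixes after which
enough entropy is left to supply the second argument of $F$.

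\begin{lem}\label{disp}
If $K=2^j\le N$ and $|S|\ge K$, then $|\Gamma_K(S)|\ge3M/4$.
\end{lem}

\begin{proof}
A distribution within $1/4$ of uniform has at least three quarters of all points in its
support. This settles the case $1\le j\le\ell+1$, and the case $j=0$ is trivial.

Let $j\ge\ell+2$. For a word $\pi$, let $S_\pi$ be the set of elements of $S$ that begin with $\pi$.
Call $\pi$ \emph{heavy} if $|S_\pi|\ge2^\ell$. The empty word is heavy, and no word of length
$\nu$ is. If $\pi$ is the longest heavy prefix of $u\in S$, then $u\in S_{\pi i}$ for some
$i\in\{0,1\}$ such that $\pi i$ is not heavy. So each heavy word is the longest heavy prefix of
fewer than $2^{\ell+1}$ elements of $S$. Hence there are at least $2^{j-\ell-1}$ heavy words.

Choose a heavy word $\pi$ uniformly, then $u\in S_\pi$ uniformly, and
$\omega\in\{0,1\}^{d_2}$ uniformly and independently. Conditionally on $\pi$, the word
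$G(u,\omega)$ is within $1/8$ of uniform. Therefore
\[
\big(F(\bar\pi,G_1(u,\omega)),\,G_2(u,\omega)\big)
\]
is within $1/8$ of $(F(\bar\pi,U_1),U_2)$, where $U_1,U_2$ are uniform and $\pi,U_1,U_2$ are
independent. The latter pair is within $1/8$ of uniform, because $F$ is a
$(j-\ell-1)$-extractor. The displayed pair always lies in $\Gamma_K(S)$, and the lemma follows.
\end{proof}

Write $x_1^*\ge x_2^*\ge\cdots$ for the numbers $|x(u)|$ in nonincreasing order.
For $A=A(\Gamma,q)$, a bucket $v$ and $u\in B_v$, put
\[
w_v(x)=\sum_{u'\in B_v}|x(u')|,\qquad
\tilde x_v(u)=\frac1q\sum_{a\in\FF_q}(Ax)(v,a,f_{v,u}(a)).
\]
For distinct $u,u'\in B_v$, the polynomials $f_{v,u}$ and $f_{v,u'}$ agree at fewer than $\lambda$
points. Hence
\begin{equation}\label{collide}
\frac1q\sum_{a\in\FF_q}\ \sum_{\substack{u'\in B_v\setminus\{u\}\\ f_{v,u'}(a)=f_{v,u}(a)}}|x(u')|
\le\frac\lambda q\,w_v(x).
\end{equation}
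From this and $|\Gamma(u)|\le D$ we get
\begin{equation}\label{local}
|\tilde x_v(u)-x(u)|\le\frac\lambda q\,w_v(x),\qquad\sum_vw_v(x)\le D\|x\|_1 .
\end{equation}
So if $Ax=0$, a single large coordinate forces a much larger $\ell_1$-mass in every bucket
that contains it. It does not matter how many other large coordinates the bucket
contains, and this is why a disperser is enough.

\begin{lem}\label{main}
Let $\Gamma$ be a $K$-disperser with labels of length $\lambda$, let $q$ be prime, and let
$A=A(\Gamma,q)$. Then for all $x\in\RR^N$,
\[
x_K^*\le\frac{2\lambda D}{qM}\|x\|_1+\Big(\frac2{qM}\Big)^{1/2}\|Ax\|_2 .
\]
\end{lem}

\begin{proof}
Let $S$ index the $K$ largest values of $|x(u)|$, and let $y_v\in\RR^{q^2}$ be the part of $Ax$
belonging to the bucket $v$. Given $v\in\Gamma(S)$, choose $u\in S\cap B_v$. By \eqref{local}
and the Cauchy--Schwarz inequality,
\[
x_K^*\le|x(u)|\le\frac\lambda q\,w_v(x)+q^{-1/2}\|y_v\|_2 .
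\]
Average this over $v\in\Gamma(S)$. Since $|\Gamma(S)|\ge M/2$, the average of $w_v(x)$ is at most
$2D\|x\|_1/M$, and the average of $\|y_v\|_2$ is at most $(2/M)^{1/2}\|Ax\|_2$.
\end{proof}

The last lemma combines the scales.

\begin{lem}\label{dyadic}
Let $1\le k\le N$, and let $K$ run over the powers of $2$ in $[1,k]$. For all $x\in\RR^N$ and
$p\ge1$,
\[
\sum_{i\le k}(x_i^*)^p\le\sum_KK(x_K^*)^p,\qquad
\|x\|_2\le\Big(\sum_KK(x_K^*)^2\Big)^{1/2}+\frac{\|x\|_1}{2\sqrt k}.
\]
\end{lem}

\begin{proof}
The first inequality holds because $x_i^*\le x_K^*$ for $K\le i<2K$. For the second, put
$s=x_1^*+\dots+x_k^*$ and note that
\[
\sum_{i>k}(x_i^*)^2\le\frac sk\,(\|x\|_1-s)\le\frac{\|x\|_1^2}{4k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Lemmas \ref{disp} and \ref{main}, with the choice \eqref{theta}, give
\[
x_K^*\le\theta_K\|x\|_1+\Big(\frac{2LD}M\Big)^{1/2}\|\Phi_Kx\|_2 .
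\]
We have $\sum_KK\theta_K^2=1/(4k)$, and $2LKD/M=O(\nu^2)$ by \eqref{params}. By the triangle
inequality in $\ell_2$,
\[
\Big(\sum_KK(x_K^*)^2\Big)^{1/2}\le\frac{\|x\|_1}{2\sqrt k}+O(\nu)\,\|\Phi x\|_2 .
\]
Lemma \ref{dyadic} now gives \eqref{width} with $\tau=O(\nu)$.
\end{proof}

\begin{proof}[Proof of the corollaries]
For Corollary \ref{cor1}, put $h=x^\#-x$ and let $S$ index the $k$ largest values of $|x(u)|$.
Write $h_S$ for the vector equal to $h$ on $S$ and zero elsewhere. From
\[
\|x_S\|_1+\sigma_k(x)=\|x\|_1\ge\|x+h\|_1\ge\|x_S\|_1-\|h_S\|_1+\|h-h_S\|_1-\sigma_k(x)
\]
we obtain the standard inequality
\begin{equation}\label{cone}
\|h\|_1\le2\|h_S\|_1+2\sigma_k(x).
\end{equation}
Also $\|h_S\|_1\le\sqrt k\,\|h\|_2$ and $\|\Phi h\|_2\le2\eta$. So \eqref{width}, with $16k$ in
place of $k$, gives
\[
\|h\|_2\le\tfrac12\|h\|_2+\tfrac12k^{-1/2}\sigma_k(x)+2\tau\eta,
\]
as required.

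For Corollary \ref{cor2}, take the kernel of $\Phi$ for the largest $k\le N$ for which $\Phi$
has at most $n$ rows. If there is no such $k$, then $n=O_\eps((\log N)^{7+\eps})$ and we may
take all of $\RR^N$.

In Corollary \ref{cor3}, the choice $z=x$ gives the upper bound. If $z$ attains the minimum,
then $\|z\|_1\le\sqrt k\,\|x\|_2$, and so $\|x-z\|_1\le2\sqrt k\,\|x\|_2$. Since $\Phi(x-z)=0$,
Theorem \ref{thm1} gives $\|x-z\|_2\le\delta\|x\|_2$. Thus
$\|\Phi x\|_*\ge\|z\|_2\ge(1-\delta)\|x\|_2$.
\end{proof}

%
\section{Dependence on the ratio $N/k$}\label{sec:ratio}
%

For Theorem \ref{thm2} we need dispersers whose parameters depend only on $N/K$.
We obtain them by the method of Goldreich and Wigderson \cite{GW} for sources of high
entropy; see also \cite{CRVW}. It uses the expanders of Margulis and of Gabber and Galil
\cite[\S8]{HLW}.

\begin{prop}\label{exp}
For every $t\ge2$ there are eight explicit permutations of $(\ZZ/t\ZZ)^2$ whose average, as
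an operator on functions of mean zero, has $\ell_2$-norm at most $5\sqrt2/8<0.9$.
\end{prop}

\begin{lem}\label{disp2}
Let $N=2^\nu$ and $K=2^{\nu-\Delta}$, where $1\le\Delta\le\nu$. There is an explicit
$K$-disperser, with labels, for which $D$, $KD/M$ and $\lambda$ are all at most
$(2\Delta)^{O(1)}$.
\end{lem}

\begin{proof}
If $\nu\le256\Delta+2$, use $\Gamma_K$. Otherwise choose $\beta\in\{256\Delta,256\Delta+1\}$ with
$\nu-\beta$ even. Write $u=(u_1,u_2)$ with $u_1\in V=\{0,1\}^{\nu-\beta}$ and
$u_2\in\{0,1\}^\beta$, and identify $V$ with $(\ZZ/t\ZZ)^2$, where $t=2^{(\nu-\beta)/2}$.
Put $s=42\Delta$, and let $P_z$, for $z\in\{0,1\}^{3s}$, be the products of $s$ of the
permutations in Proposition \ref{exp}. By Proposition \ref{ext}(b), after discarding some
output bits, there is a $(\beta-\Delta-1)$-extractor
\[
E:\{0,1\}^\beta\times\{0,1\}^d\to\{0,1\}^{3s},\qquad d=O(\log(2\Delta)).
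\]
Let $\Gamma'$ be the disperser of Section \ref{sec:construction} for words of length $\beta$ and
$K'=2^{\beta-\Delta-2}$, with parameters $D',M'$. Define
\[
\Gamma(u)=\big\{P_{E(u_2,\omega)}(u_1):\omega\in\{0,1\}^d\big\}\times\Gamma'(u_2).
\]
Then $D=2^dD'$, $M=|V|M'$ and $KD/M=2^{d+2}K'D'/M'$. Label an element $u$ of the bucket
$(v,v')$ by $(u_2,\omega)$, where $\omega$ is the first word with $P_{E(u_2,\omega)}(u_1)=v$.
The label and $v$ determine $u$, so we may take $\lambda=\beta+d$. The stated bounds follow
from \eqref{params}.

Let $|S|\ge K$. Discard from $S$ each fibre $\{u\in S:u_1=\text{const}\}$ that has fewer than
$2^{\beta-\Delta-1}$ elements. The remaining set $S'$ has at least $K/2$ elements. Choose
$u\in S'$ and $\omega$ uniformly and independently, and put $v=P_{E(u_2,\omega)}(u_1)$.
Conditionally on $u_1$, the word $E(u_2,\omega)$ is within $1/8$ of uniform. Each value of
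$u_1$ has probability at most $2^{\Delta+1}/|V|$. By Proposition \ref{exp} and the
Cauchy--Schwarz inequality, the distance of $v$ from uniform is therefore at most
\[
\tfrac18+\tfrac12(0.9)^s\,2^{(\Delta+1)/2}\le\tfrac18+\tfrac1{32}=\tfrac5{32},
\]
where we used $0.9^7<1/2$. It follows that at least $\frac{11}{16}|V|$ values of $v$ have
probability at least $1/(2|V|)$.

For fixed $\omega$ the map $u\mapsto(v,u_2)$ is a bijection, so each value of $(v,u_2)$ has
probability at most $2/K$. Each of the above values of $v$ thus occurs together with at least
$K/(4|V|)=K'$ values of $u_2$. By Lemma \ref{disp},
\[
|\Gamma(S)|\ge\tfrac{11}{16}|V|\cdot\tfrac34M'\ge M/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We may assume $N=2^\nu$ and $k\le N/2$. Let $J=\lfloor\log k\rfloor$. For $0\le i\le J$ put
\[
K=2^{J-i},\qquad\Delta=\nu-J+i\ge i+1,\qquad\theta_K=\frac1{8K(i+1)^2}.
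\]
Take $\Gamma$ from Lemma \ref{disp2}, let $q$ be the least prime $\ge2\lambda D/(M\theta_K)$, and
stack the matrices $A(\Gamma,q)$. We have $q\le(2\Delta)^{O(1)}$, so by \eqref{Mupper} the total
number of rows is at most
\[
\sum_{i\ge0}2^{J-i}\big(2(\nu-J+i)\big)^{O(1)}=O\big(k\log^C(2N/k)\big).
\]
If $h$ lies in the kernel and $|S|\le k$, Lemmas \ref{main} and \ref{dyadic} give
\[
\|h_S\|_1\le\sum_KK\theta_K\|h\|_1\le\tfrac14\|h\|_1 .
\]
For $h=x^\#-x$, this and \eqref{cone} yield $\|h\|_1\le4\sigma_k(x)$.
\end{proof}

%
\section{Fast recovery}\label{sec:fast}
%

Here we prove Theorem \ref{thm3}. We may assume $N=2^\nu\ge4k$. The notation $\tO(\cdot)$
suppresses factors $(2\nu)^{O(1)}$. Put $\rho=k^{1/p-1}$. Let $K$ run over the $L$ powers of $2$ in
$[1,4k]$. With $D,M$ the parameters of $\Gamma_K$, put
\[
\theta_K=\frac{\rho}{16(LK)^{1/p}},\qquad
q=q_K=\text{the least prime}\ \ge\frac{400\,\nu D^2}{M\theta_K}.
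\]
By \eqref{Mupper} and \eqref{params}, we have $q=\tO((k/K)^{1-1/p})$ and $Mq^2=\tO(k)$.

Call the support of a row of $A(\Gamma_K,q_K)$ a \emph{cell}. For each cell, the matrix $\Psi$
contains that row and $\nu$ further rows, the $i$-th being the indicator of the words in the
cell whose $i$-th bit is 1. These are the usual bit tests, as in \cite{GSTV}. Thus $\Psi$ has
$\tO(k)$ rows, and $\tO(k^{1-1/p})$ ones in each column.

With a disperser, a given coordinate may be estimated badly in most of its buckets, so we
cannot take medians. Instead we make small corrections, most of which are in the right
direction.

\begin{lem}\label{reduce}
Given $\Psi r$ and $R>0$, one can compute in $\tO(k^{2-1/p})$ operations a vector $z$ with
$\tO(k)$ nonzero entries and the following property. If $\|r\|_1\le R$, then
$\|(r-z)_U\|_p\le\rho R/16$ for every set $U$ with $|U|\le4k$.
\end{lem}

\begin{proof}
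Fix a scale $K$ and put $\theta=\theta_KR$. Each cell \emph{names} a word as follows. The $i$-th
bit of the name is 1 if the sum of $r$ over the words of the cell with $i$-th bit 1 is larger
in absolute value than the sum over the rest of the cell, and is 0 otherwise. If $u$ is in
the cell and $|r(u)|$ exceeds the sum of $|r(u')|$ over its other elements, then the cell names $u$.

A bucket $v$ examines the words $u\in B_v$ that are named by at least $q/2$ of its $q^2$ cells.
There are at most $2q$ of them. If one satisfies $|\tilde r_v(u)|\ge3\theta/4$, the bucket
\emph{reports} the first such $u$, together with the sign of $\tilde r_v(u)$. This costs $\tO(q^2)$
operations per bucket, so all reports at all scales are found in $\tO(k)$ operations.

Suppose that $\|r\|_1\le R$. Call $v$ \emph{quiet} if $\nu w_v(r)/q\le\theta/4$. We have three facts.
\begin{itemize}
\item[(i)] At most $M/(100D)$ buckets are not quiet. Indeed, by \eqref{local} their number is at
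most $4\nu D/(q\theta_K)$.
\item[(ii)] If a quiet bucket reports $u$, then $|r(u)|\ge\theta/2$ and the reported sign is that of
$r(u)$. This follows from \eqref{local}.
\item[(iii)] A quiet bucket that contains some $u$ with $|r(u)|\ge\theta$ makes a report. Indeed, by
\eqref{collide} and Markov's inequality at least $3q/4$ of its cells name $u$, and
$|\tilde r_v(u)|\ge3\theta/4$.
\end{itemize}

Start with $z=0$. While there is a scale $K$ at which at least $M/4$ buckets report, perform
the following step. A word is reported by at most $D$ buckets, so we may choose
$s_K=\lceil M/(4D)\rceil$ reports with distinct words. For each of them, subtract $\theta/2$ times
the reported sign from $r(u)$, and add the same amount to $z(u)$. Update $\Psi r$ and
recompute the reports. Charge $s_K\theta_K/3$ for this step, and halt if the total charge exceeds 1.

If $\|r\|_1\le R$ before a step, then by (i) at most $s_K/25$ of the chosen reports come from
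buckets that are not quiet. By (ii), the step lowers $\|r\|_1$ by at least
\[
\frac\theta2\cdot\frac{23}{25}\,s_K\ge R\cdot\frac{s_K\theta_K}3 .
\]
So if $\|r\|_1\le R$ initially, this remains true and the total charge never exceeds 1. The process
then ends with fewer than $M/4$ reports at every scale. At that point $r_K^*<\theta_KR$ for all $K$.
Otherwise the $K$ largest entries would meet at least $M/2$ buckets, and by (i) and (iii) at
least $M/2-M/100$ of these would report. The final $r$ is the original $r$ minus $z$, and
$\sum_KK\theta_K^p=(\rho/16)^p$. Lemma \ref{dyadic} gives the required bound.

For any input, the number of steps at scale $K$ is at most $1+3/(s_K\theta_K)$. By \eqref{Mupper}
and \eqref{params} we have $s_K\le K$ and $K/s_K=O(\nu)$. So there are $\tO(k^{1-1/p})$ steps, and the
number of coordinate updates is at most $\sum_K(K+3/\theta_K)=\tO(k)$. The reports cost $\tO(k)$
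per step, and each update costs $\tO(k^{1-1/p})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Put $R_t=2^{-t}R$ and $x^{(0)}=0$. For $t=0,1,\dots,T$, apply Lemma \ref{reduce} to
$\Psi x-\Psi x^{(t)}$ and $R_t$, obtaining $z$. Let $x^{(t+1)}$ consist of the $2k$ entries of
$g=x^{(t)}+z$ that are largest in absolute value. If $t\ge1$ and
$\|x^{(t+1)}-x^{(t)}\|_p>\rho R_t$, stop and return $x^{(t)}$. If this never happens, return
$x^{(T+1)}$. The number of operations is as claimed.

Write $\sigma=\sigma_k(x)$, and let $S$ index the $2k$ largest values of $|x(u)|$. Outside $S$ these values
are at most $\sigma/k$ and have sum at most $\sigma$, so $\|x-x_S\|_p\le\rho\sigma$.
Suppose that $\|x-x^{(t)}\|_1\le R_t$, and let $U$ be the union of $S$ and the support of $x^{(t+1)}$.
Since $x^{(t+1)}$ is a best $2k$-sparse approximation to $g_U$, Lemma \ref{reduce} gives
\[
\|x^{(t+1)}-x_S\|_p\le2\|g_U-x_S\|_p\le\rho(R_t/8+2\sigma).
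\]
The vector on the left is $4k$-sparse, and $(4k)^{1-1/p}\rho\le2$. Hence
\begin{equation}\label{iter}
\|x-x^{(t+1)}\|_p\le\rho(R_t/8+3\sigma),\qquad\|x-x^{(t+1)}\|_1\le R_t/4+5\sigma .
\end{equation}

Let $t_0$ be the least $t\le T$ with $R_t<20\sigma$, or $t_0=T$ if there is none. For $t<t_0$ we have
$R_t/4+5\sigma\le R_{t+1}$, so by induction \eqref{iter} holds for all $t\le t_0$. For $1\le t\le t_0$ we have
$\sigma\le R_t/10$, and therefore
\[
\|x^{(t+1)}-x^{(t)}\|_p\le\rho(3R_t/8+6\sigma)\le\rho R_t .
\]
Thus the stopping rule does not apply at any $t\le t_0$. Afterwards, it ensures that the output
differs from $x^{(t_0+1)}$ by at most $\rho\sum_{t>t_0}R_t\le\rho R_{t_0}$ in $\ell_p$. Since
$R_{t_0}\le20\sigma+2^{-T}R$, we conclude that
\[
\|x-\hat x\|_p\le\rho\big(\tfrac98R_{t_0}+3\sigma\big)\le26\rho\,(\sigma+2^{-T}R).\qedhere
\]
\end{proof}

%
\section{Rows of the Walsh--Hadamard matrix}\label{sec:walsh}
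%

For Theorem \ref{thm4} the buckets must be cosets of subspaces, and \eqref{Gamma} does not
provide this. We use the following instead.

\begin{prop}\label{lin}
There is $\Lambda=\exp(O(\log^3(2\nu)))$ for which the following holds. For each $K=2^j\le2^\nu$
there are an integer $m\ge0$ with $2^m\ge K/\Lambda$ and an explicit family of at most $\Lambda$ linear
maps $h:\FF_2^\nu\to\FF_2^m$ such that every set $S$ with $|S|\ge K$ has $|h(S)|\ge2^{m-1}$ for some
$h$ in the family.
\end{prop}

This follows by fixing the seed in the strong extractor of Raz, Reingold and Vadhan
\cite{RRV}, which is linear for each seed; see also \cite{CDS}. When $K\le\Lambda$ one takes $m=0$.
We also use the small-bias sets of Alon, Goldreich, H{\aa}stad and Peralta \cite{AGHP}: for
$0<\mu\le1/2$ there is an explicit multiset $Z$ of $O(\nu^2/\mu^2)$ elements of $\FF_2^\nu$ such that
\[
\Big|\frac1{|Z|}\sum_{\zeta\in Z}(-1)^{\zeta\cdot u}\Big|\le\mu\qquad(u\ne0).
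\]

\begin{proof}[Proof of Theorem \ref{thm4}]
Let $K$ run over the $L$ powers of $2$ in $[1,k]$, and define $\theta_K$ by \eqref{theta}. For each $K$
take the maps of Proposition \ref{lin}, and take $Z$ with $\mu=2^{m-1}\theta_K$. Since $2^{m-1}\le K$,
we have $\mu\le1/2$. Let $\Omega$ be the union of the sets $(\ker h)^\perp+Z$ over all $K$ and $h$.
Each $K$ contributes
\[
O\big(\Lambda2^m\nu^2/\mu^2\big)=O\big(\Lambda\nu^2Lk\cdot K/2^m\big)=O(\Lambda^2\nu^3k)
\]
elements, so $|\Omega|$ is as stated.

Suppose that the Fourier transform of $x$ vanishes on $\Omega$. For each $h$, each $\zeta\in Z$ and
each $u$, Poisson summation gives
\[
\sum_{u'\in u+\ker h}x(u')(-1)^{\zeta\cdot(u'-u)}=0 .
\]
Averaging over $\zeta$, we get $|x(u)|\le\mu\sum_{u'\in u+\ker h}|x(u')|$. For some $h$, the $K$ largest
entries of $x$ meet at least $2^{m-1}$ cosets of $\ker h$. Summing over these cosets gives
$2^{m-1}x_K^*\le\mu\|x\|_1$, that is, $x_K^*\le\theta_K\|x\|_1$. Lemma \ref{dyadic} completes the proof.
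\end{proof}

\end{document}
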